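\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Spectral Limit Theorems for Stochastic Gradient Descent in Single-Layer Networks of Proportional Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the spectrum of the weight matrix produced by online stochastic gradient descent (SGD) when the width, the sample size and the dimension grow proportionally. The network has an even activation and is trained on the quadratic loss, at the critical step size, on a single-index teacher with bounded labels. We show that one three-dimensional ODE gives the limiting spectral distribution, the extreme outlier, and the correlation of its eigenvector with the teacher. This yields a sharp transition of Baik--Ben Arous--P\'ech\'e type. Every neuron stays asymptotically orthogonal to the teacher, yet an extreme singular vector of the weights can recover it. In this way plain one-pass SGD recovers teachers of arbitrarily large information exponent, to any accuracy, from a number of samples linear in the dimension, provided that the squared label has a non-zero second Hermite coefficient. The limit depends on all moments of the labels. For the phase retrieval activation, we exhibit a teacher that is weakly recovered although neither the mean nor the covariance of the stochastic gradient depends on it.
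\end{abstract}

\section{Introduction}

Much of what is known about stochastic gradient descent (SGD) in high dimensions comes from closed equations for a few summary statistics. This approach goes back to Saad and Solla \cite{SS}. Ben Arous, Gheissari and Jagannath \cite{BGJ24} turned it into a general limit theorem, and identified a critical step size at which the gradient noise adds a corrector to the population gradient flow.

For single-index models, these equations are governed by the information exponent $l$ of the teacher \cite{BGJ21}. In dimension $N$, a single neuron needs order $N\log N$ samples when $l=2$, and order $N^{l-1}$ samples when $l\ge3$. Barzilai and Shamir \cite{BS26} prove lower bounds of this type for unmodified SGD. Their bounds control the span of the neurons when the width is below $\sqrt N$, and individual neurons in wider networks. The known ways past the barrier smooth the loss \cite{DNGL}, replace it \cite{JMS}, reuse samples \cite{Dandi,LOSW,KJWSM}, update the layers in turn on one sample \cite{TME}, or use a network built to emulate another algorithm \cite{AS}. Outside SGD, spectral estimators with preprocessed labels can succeed with order $N$ samples \cite{LL,MM}.

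Our starting point is the work of Rangriz \cite{R}, who studies one unconstrained neuron at the critical step size. At a fixed point of the radius, the rescaled correlation is an Ornstein--Uhlenbeck (OU) process, which is mean-reverting whenever $l\ge3$. One feature of his formulas motivates this paper. Write $y$ for the label and $z$ for the teacher's pre-activation. The heating of the radius involves $\E[y^2]$, while the volatility of the correlation involves $\E[z^2y^2]$. A trapped neuron therefore fluctuates differently along the teacher than along other directions. One neuron cannot reveal such a difference, but order $N$ neurons might, through the spectrum of their weight matrix.

That spectrum is not a function of finitely many summary statistics. The neurons are also far from independent, since every sample changes their weight matrix by a rank-one matrix whose norm is of order one. Spectra of trained weights have been described after one or two large gradient steps \cite{Ba,MH}, and dynamical spectral transitions have been computed in linear models \cite{CFB,Park}. Closest to our setting, Demir and Do\u{g}an \cite{DD} study online SGD at proportional width. They derive a one-step recursion for the conditional mean of the Gram matrix of the neurons, and a surrogate process with the same test error. To our knowledge, no earlier work gives the limiting spectrum or eigenvector correlations of a nonlinear network after order $N$ steps of online SGD.

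In this paper we compute both. Theorem \ref{bulk} gives the limiting spectral distribution, and Theorem \ref{bbp} gives a sharp Baik--Ben Arous--P\'ech\'e (BBP) transition \cite{BBP} for the top eigenvector. Corollary \ref{linear} deduces recovery from $O(N)$ samples at every information exponent. For phase retrieval, the sign of the OU drift decides the long-time behavior of the top eigenvector. When the drift is mean-reverting, the teacher can instead appear at the bottom of the spectrum.

The proofs follow the resolvent along characteristics. This idea goes back to Marchenko and Pastur \cite{MP}, and was used at the spectral edge by Adhikari and Huang \cite{AH}. We combine it with a moving barrier in the spirit of \cite{BSS,CT}, and with the linearization of kernel matrices from \cite{EK,LLC}.

\section{Setting and Assumptions}

Let $x^*\in\mathbb S^{N-1}$ be the hidden vector. The teacher produces i.i.d.\ copies $(a_k,y_k)_{k\ge1}$ of a pair $(a,y)$. Here $a\sim\mathcal N(0,I_N)$, and the conditional law of $y$ given $a$ depends only on $z=\ip a{x^*}$. The joint law of $(z,y)$ does not depend on $N$. The main example is $y=f(z)+\text{noise}$.

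\begin{definition}
The \emph{information exponent} of the teacher is the least $l\ge1$ such that $y$ is correlated with the $l$-th Hermite polynomial of $z$. It is infinite if there is no such $l$.
\end{definition}

The student has one hidden layer of $P=\lfloor\rho N\rfloor$ neurons, where $\rho>0$ is fixed. The neurons $x_1,\dots,x_P$ are the columns of $X\in\R^{N\times P}$, and the output is
\[
\hat y(X,a)=\frac1P\sum_{j=1}^P\sigma(\ip{x_j}a).
\]
Fix $c>0$. Online SGD on the loss $(y-\hat y)^2$, with the constant step size $cP/(2N)$, reads
\begin{equation}\label{sgd}
X_{k+1}=X_k+\frac cN\big(y_{k+1}-\hat y(X_k,a_{k+1})\big)\,a_{k+1}\,\sigma'(X_k^Ta_{k+1})^T .
\end{equation}
Each neuron thus moves at the critical scale of \cite{BGJ24,R}. The entries of $X_0$ are i.i.d.\ $\mathcal N(0,q_0/N)$, with $q_0>0$ fixed.

\begin{assumption}
Conditions (A1) and (A2) hold throughout. Condition (A3) is assumed only where stated.
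\begin{enumerate}
\item[(A1)] The activation $\sigma$ is even and $C^2$, and $\sigma''$ is bounded.
\item[(A2)] The label $y$ is bounded and not constant.
\item[(A3)] The endpoints $y_\pm$ of the support of $y$ satisfy $\E[1/|y-y_\pm|]=\infty$.
\end{enumerate}
\end{assumption}

Examples of (A1) are $s^2$, $\cos s$ and $\log\cosh s$. A condition like (A3) also appears in \cite{LL}. It holds if $y$ takes finitely many values, or if $y=f(z)$ for a Lipschitz $f$ that attains its extrema.

The correlation and the squared radius of a single neuron now become a vector and a matrix,
\[
m=X^Tx^*\in\R^P,\qquad G=X^TX-mm^T\in\R^{P\times P}.
\]
With the resolvent $R=(u-G)^{-1}$, our summary statistics are the two functions
\[
\chi^N(u)=\frac1N\tr(GR),\qquad \kappa^N(u)=\ip m{Rm}.
\]

For $q>0$ and $Z\sim\mathcal N(0,q)$, put
\[
\bar\sigma(q)=\E[\sigma(Z)],\qquad \mathsf s(q)=\E[\sigma''(Z)],\qquad \mathsf v(q)=\E[\sigma'(Z)^2]-q\,\mathsf s(q)^2\ge0 .
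\]
The label enters the limit through two random variables, which depend on $q$:
\[
A=c\,\mathsf s(q)\,(y-\bar\sigma(q)),\qquad B=c^2\,\mathsf v(q)\,(y-\bar\sigma(q))^2 .
\]
Let $q_t$ solve the radius equation
\begin{equation}\label{radius}
\dot q=\E\big[(2A+A^2)q+B\big],
\end{equation}
and fix an interval $[0,T]$ on which the solution is finite. It is positive, since $\dot q\ge-q$. From now on $A$ and $B$ are evaluated at $q_t$. Given $u>0$ and $\chi,\kappa\in\R$, define
\[
b=\frac{B(\rho+\chi)}u,\qquad D=1-(2A+A^2)\chi-(1+\chi)b,\qquad
\mathsf n(\kappa)=2A\kappa+A^2\kappa^2+A^2\chi(1-\kappa)^2+b .
\]
The effective dynamics are
\begin{equation}\label{ode}
\begin{cases}
\displaystyle \dot u=\E\Big[\frac{(2A+A^2)u+B(1+\rho+2\chi)}D\Big], &\displaystyle u_0=\frac{q_0(1+\omega)(\rho+\omega)}\omega,\\[0.9em]
\displaystyle \dot\chi=\E\Big[\frac{(1+\chi)b}D\Big], & \chi_0=\omega,\\[0.9em]
\displaystyle \dot\kappa=\E\Big[\frac{z^2\,\mathsf n(\kappa)-\kappa\,\mathsf n(1)}D\Big], &\displaystyle \kappa_0=\frac\omega{1+\omega}.
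\end{cases}
\end{equation}
The parameter $\omega$ ranges over $(0,\sqrt\rho)$, and also over $(-\sqrt\rho,-1)$ when $\rho>1$. These two ranges correspond to starting points $u_0>0$ above and below the initial spectrum of $XX^T$.

\begin{definition}
The parameter $\omega$ is \emph{$t$-regular} if the solution of \eqref{ode} exists on $[0,t]$ and, at every time $s\le t$, we have $u_s>0$, $\partial_\omega u_s<0$, and $D>0$ on the support of $y$.
\end{definition}

Regularity is an open condition. It holds for all small $\omega>0$, because in the variables $(1/u,\chi,\kappa)$ the system is smooth near the equilibrium $(0,0,0)$, and $\partial_\omega(1/u_s)>0$ at $\omega=0$. Let $(0,\omega_t)$ be the largest interval of this form that consists of $t$-regular parameters, and put
\[
\kappa_t^*=\sup_{0<\omega<\omega_t}\kappa_t(\omega).
\]

\section{Main Results}

In this section $t\in(0,T]$ is fixed and $X=X_{\lfloor tN\rfloor}$. Limits of random quantities are taken in probability as $N\to\infty$.

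\subsection{The bulk of the spectrum}

\begin{theorem}\label{bulk}
For every $\epsilon>0$, with probability tending to one, all neurons satisfy $|\ip{x_j}{x^*}|\le N^{-1/2+\epsilon}$ and $|\|x_j\|^2-q_t|\le N^{-1/2+\epsilon}$. The empirical spectral distribution of $XX^T$ converges weakly to a compactly supported probability measure $\mu_t$, which is determined by
\begin{equation}\label{transform}
\int\frac{x}{u_t(\omega)-x}\,\mu_t(\mathrm dx)=\chi_t(\omega),\qquad 0<\omega<\omega_t .
\end{equation}
\end{theorem}

\begin{remark}
Let $M_n$ be the moments of $\mu_t$, so that $\chi=\sum_{n\ge1}M_nu^{-n}$ for large $u$. The first two equations of \eqref{ode} are the characteristics of
\[
\sum_{n\ge1}\frac{\dot M_n}{n}u^{-n}=-\E[\log D].
\]
The case $n=1$ is \eqref{radius}, with its drift of order $c$ and its corrector of order $c^2$. The equation for $M_n$ has correctors of all orders up to $c^{2n}$, and involves the first $2n$ moments of the label.
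\end{remark}

\subsection{The BBP transition}

\begin{theorem}\label{bbp}
\begin{enumerate}
\item[(i)] Suppose that $\omega$ is $t$-regular and $\kappa_t(\omega)=1$. Let $\lambda$ be the largest eigenvalue of $XX^T$ if $\omega>0$, and the smallest if $\omega<0$. Let $\phi$ be a corresponding unit eigenvector. Then
\[
\lambda\to u_t(\omega),\qquad \ip\phi{x^*}^2\to-\frac{\partial_\omega\log u_t(\omega)}{\partial_\omega\kappa_t(\omega)}>0 .
\]
Such a parameter $\omega>0$ exists whenever $\kappa_t^*>1$.
\item[(ii)] Suppose that $\kappa_t^*<1$ and that (A3) holds. Then the largest eigenvalue of $XX^T$ converges to the right edge of $\mu_t$, and its unit eigenvector $\phi$ satisfies $\ip\phi{x^*}\to0$.
\end{enumerate}
\end{theorem}

The information exponent does not appear in this criterion. In the next result the transition takes a closed form.

\begin{corollary}\label{linear}
Let $\sigma=\cos$, and suppose that
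\[
\beta=\frac{\E[y^2(z^2-1)]}{\E[y^2]}\neq0 .
\]
Fix $c,\rho,\tau>0$ with $\beta\tau>-1$. Put $\theta=\beta\tau/(1+\tau)$ and $t=2q_0\tau/(c^2\E[y^2])$. Let $\phi$ be the top eigenvector of $XX^T$ if $\beta>0$, and the bottom one if $\beta<0$. For all sufficiently large $q_0$:
\begin{enumerate}
\item[(i)] If $\rho\theta^2>1$, then $\ip\phi{x^*}^2$ has a positive limit. As $q_0\to\infty$, this limit tends to
\[
\frac{\rho\theta^2-1}{\rho\theta^2+\theta}.
\]
\item[(ii)] If $\rho\theta^2<1$, $\beta>0$ and (A3) holds, then $\ip\phi{x^*}\to0$.
\end{enumerate}
In particular, for every $\epsilon>0$ there are constants $\rho,q_0,t$ such that, after $\lfloor tN\rfloor$ samples, $\ip\phi{x^*}^2\ge1-\epsilon$ with probability tending to one.
\end{corollary}

The formula in (i) is that of a spiked covariance matrix with spike $1+\theta$ \cite{Paul}. The condition $\beta\ne0$ is compatible with arbitrarily large information exponents. For instance, if $y=f(z)$ with $f$ supported in $\{|z|\ge2\}$, then $\beta\ge3$, and $f$ can be chosen orthogonal to any finite set of Hermite polynomials. The order $N$ is optimal for any estimator, because the labels depend only on the projection of $x^*$ onto the span of the inputs.

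\subsection{Example: Phase Retrieval}

Let $\sigma(s)=s^2$, so that $A=2c(y-q)$ and $B=0$. As in \cite{R}, we start at a fixed point of the radius equation, which means $\E[2A+A^2]=0$. We assume that $A>-1$ on the support of $y$, and define
\[
\widetilde A=-\frac A{1+A},\qquad \vartheta(A)=\E\big[2A(z^2-1)-A^2\big],\qquad
\Omega(A)=\frac{\vartheta(A)}{\vartheta(A)+\E[z^2A^2]} .
\]

\begin{corollary}\label{pr}
In this setting, the following hold for all sufficiently large $t$.
\begin{enumerate}
\item[(i)] If $\vartheta(A)>0$, the squared correlation of the top eigenvector with $x^*$ has a positive limit, which tends to $\Omega(A)$ as $t\to\infty$.
\item[(ii)] If $\vartheta(A)<0$ and (A3) holds, this correlation converges to zero.
\item[(iii)] If $\vartheta(\widetilde A)>0$ and $\rho>1$, the squared correlation of the bottom eigenvector with $x^*$ has a positive limit, which tends to $\Omega(\widetilde A)$ as $t\to\infty$.
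\end{enumerate}
\end{corollary}

At the fixed point $\vartheta(A)=2\E[z^2A]$, and $\E[z^2A]$ is the linear drift coefficient of the correlations $m_j$. Parts (i) and (ii) are therefore the spectral form of the repelling and reverting cases of \cite{R}.

Now suppose that the information exponent is at least three. Since $\hat y$ is quadratic in $a$, the population loss does not depend on $x^*$ at all, and $\vartheta(A)=-\E[A^2]<0$. On the other hand,
\begin{equation}\label{dual}
\vartheta(\widetilde A)=\E\Big[A^2\Big(\frac{2(z^2-1)}{1+A}-\frac1{(1+A)^2}\Big)\Big].
\end{equation}
If $\E[y]>0$ and $c$ is small, there is a fixed point $q_0=\E[y]+O(c)$. Let $\beta_0$ be the value of $\beta$ for the centered label. By \eqref{dual}, part (iii) applies for small $c$ as soon as $\beta_0>1/2$, and $\Omega(\widetilde A)\to(2\beta_0-1)/(3\beta_0)$ as $c\to0$.

Even the noise covariance need not carry the signal. Let $a_*(z)=-1/2$ for $|z|>1$, and $a_*(z)=3$ otherwise. Given $z$, let $A$ have the two-point law with an atom at $a_*(z)$, mean $-\varepsilon/2$ and second moment $\varepsilon$. Its other atom is $O(\varepsilon)$. Put $y=q_0+A/(2c)$. Then $\E[y\mid z]$ and $\E[y^2\mid z]$ are constant, so at every $X$ the mean and the covariance of the stochastic gradient are independent of $x^*$. Nevertheless, as $\varepsilon\to0$, formula \eqref{dual} gives
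\[
\frac{\vartheta(\widetilde A)}\varepsilon\to\frac72\,\E\big[(z^2-1)\mathbf 1_{|z|>1}\big]-4\,\mathbb P(|z|>1)-\frac1{16}\mathbb P(|z|\le1)\approx0.38>0 .
\]
For small $\varepsilon$, the bottom eigenvector thus weakly recovers this teacher from $O(N)$ samples.

\section{Discussion}

At fixed width, the scaling limits of SGD are built from the first two moments of the gradient. At proportional width this is no longer enough. The last example is invisible to every ODE or SDE constructed from those two moments, but SGD detects it. The results also show that the information exponent constrains individual neurons and not the weight matrix. Lower bounds proved neuron by neuron therefore do not show that SGD has failed to find the hidden direction.

Recovery here means reading off a singular vector of the trained weights. The prediction of the network remains asymptotically constant on this time scale, and we do not claim that the threshold matches the optimal spectral threshold of \cite{MM}. We have not treated the critical case $\kappa_t^*=1$, or the converse statement at the lower edge. Evenness of $\sigma$ is used to keep the neurons nearly orthogonal to one another. For a general activation they acquire a common component, which would have to be tracked together with $x^*$.

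\section{Proofs}

A superscript $+$ denotes the value after one step, $\Delta$ denotes the increment, and $\E_k$ is the expectation over the next sample $(a,y)$. Matrix norms are operator norms. Constants $C$ do not depend on $N$. At step $k$ we write $q=q_{k/N}$ and
\[
r=y-\hat y,\qquad \xi=y-\bar\sigma(q),\qquad g=\sigma'(X^Ta),\qquad a^\perp=a-zx^*,\qquad h=X^Ta^\perp .
\]
Note that $a^\perp$ is independent of $(z,y)$. We use Gaussian concentration for Lipschitz functions, and the Gaussian Poincar\'e inequality $\|f-\E f\|_{L^p}\le C_p\|\nabla f\|_{L^p}$.

\subsection{Proof of Theorem \ref{bulk}}

\begin{lemma}\label{apriori}
For every $\epsilon>0$, with probability tending to one, for all $k\le TN$,
\begin{equation}\label{good}
\|X_k\|\le N^\epsilon,\qquad \max_j|m_j|+\max_{i,j}|G_{ij}-q\,\delta_{ij}|\le N^{-1/2+\epsilon}.
\end{equation}
\end{lemma}

\begin{proof}
Modify \eqref{sgd} by clipping $\hat y$ to $[\bar\sigma(q)-1,\bar\sigma(q)+1]$, so that $r$ is bounded. We will show that the clipping is inactive with high probability.

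\emph{The norm.} Let $H=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$. Then $H^+=H+\alpha\gamma^T+\gamma\alpha^T$, where $\alpha=(a,0)/\sqrt N$ and $\gamma=(0,crg)/\sqrt N$. The vector $g$ is odd in $a$, hence centered. The Jacobian of $a\mapsto(X^TX)^{j/4}g$ is $(X^TX)^{j/4}\operatorname{diag}(\sigma'')X^T$. By H\"older's inequality for Schatten norms, its squared Frobenius norm is at most $C\tr|H|^{j+2}$. The Poincar\'e and concentration inequalities then give, conditionally on $X$ and for every $p$,
\[
\big\||H|^{j/2}\alpha\big\|_{L^p}^2\le \frac{C_p}N\tr|H|^j,\qquad
\big\||H|^{j/2}\gamma\big\|_{L^p}^2\le \frac{C_p}N\tr|H|^{j+2}.
\]
Put $L=(N^{-1}\tr H^{2n})^{1/2n}$, so that $N^{-1}\tr|H|^j\le CL^j$ for $j\le2n$. Expand $\tr(H^+)^{2n}$. A term with $l$ perturbation factors is a product of $l$ forms $\ip\cdot{H^{j_i}\cdot}$ with $\sum_i j_i=2n-l$, in which $\alpha$ and $\gamma$ each occur $l$ times. If $l\ge2$, then $j_i\le2n-2$, and the bounds above show that the term has mean at most $C_nL^{2n}$. If $l=1$, the same follows from $|\ip\alpha{H^{2n-1}\gamma}|\le\|H^n\alpha\|\|H^{n-1}\gamma\|$. Hence
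\[
\E_k\tr(H^+)^{2n}\le(1+C_n/N)\tr H^{2n},
\]
and $\E\tr H_k^{2n}\le C_nN$ for $k\le TN$. For large $n$, Markov's inequality gives $\max_k\|X_k\|\le N^{\epsilon/2}$ with high probability.

\emph{The entries.} Let $d_k=\max_j|m_j|+\max_{i,j}|\ip{x_i}{x_j}-q\delta_{ij}|$. Stop when $\|X_k\|>N^{\epsilon/2}$, or when $d_k$ exceeds a small constant. Before the stop, $\nabla_a\hat y=Xg/P$ and the Poincar\'e inequality give
\begin{equation}\label{output}
\|\hat y-\bar\sigma(q)\|_{L^p}\le C_p\big(d_k+\|X\|N^{-1/2}\big).
\end{equation}
With $s_j=\ip{x_j}a$, the increments are
\[
N\Delta m_j=crzg_j,\qquad N\Delta\ip{x_i}{x_j}=cr(g_is_j+g_js_i)+c^2r^2g_ig_j\|a\|^2/N .
\]
They have bounded moments of every order. In their means, replace $r$ by $\xi$ and $\|a\|^2$ by $N$. The error is $O(d_k+N^{-1/2+\epsilon/2})$. What remains is a Gaussian integral over $(z,s_i,s_j)$, or over $(z,s_j)$. It is Lipschitz in the covariance near the non-degenerate value corresponding to $d_k=0$. At that value the mean equals $\dot q$ for $\|x_j\|^2$, and it vanishes in all other cases because $\sigma'$ is odd.

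By Burkholder's inequality and a union bound, all martingale parts are at most $N^{-1/2+\epsilon/2}$ with high probability, and so is $d_0$. Gr\"onwall's inequality gives $d_k\le CN^{-1/2+\epsilon/2}$ up to the stop. Thus, with high probability, the stop does not occur and, by \eqref{output}, the clipping is never active.
\end{proof}

From now on $\epsilon$ is fixed and sufficiently small. We write $\tO(x)$ for a quantity bounded by $N^{C\epsilon}x$ for large $N$, where $C$ does not depend on $\epsilon$.

\begin{lemma}\label{moments}
Suppose that \eqref{good} holds and $|z|\le N^\epsilon$. Then $\E_k[hh^T\mid z]=G$ and, up to errors of norm $\tO(N^{-1/2})$,
\[
\E_k[g\mid z]=\mathsf szm,\qquad \E_k[gh^T\mid z]=\mathsf sG,\qquad
\E_k[gg^T\mid z]=\mathsf s^2(G+z^2mm^T)+\mathsf vI .
\]
\end{lemma}

\begin{proof}
Let $\varphi(x)=\sigma'(x)-\mathsf sx$, and write $g=\mathsf s(zm+h)+\zeta$. Then $\zeta_j=\varphi(zm_j+\sqrt{G_{jj}}\,n_j)$, where the $n_j=h_j/\sqrt{G_{jj}}$ are standard Gaussians with pairwise correlations $\tO(N^{-1/2})$. Let $c_{jl}$ be the normalized Hermite coefficients of $\zeta_j$ as a function of $n_j$.

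Since $\varphi$ is Lipschitz, this function is within $\tO(N^{-1/2})$ of $\varphi(\sqrt q\,n_j)$ in $L^2$. The latter is odd, is orthogonal to $n_j$, and has squared norm $\mathsf v$. Hence $c_{j1}$, $c_{j2}$ and $\sum_lc_{jl}^2-\mathsf v$ are $\tO(N^{-1/2})$. The smooth function $(x,v)\mapsto\E\varphi(x+\sqrt v\,n_j)$ vanishes on $x=0$, and its $x$-derivative vanishes at $(0,q)$. Hence $c_{j0}=\tO(N^{-1})$.

It follows that $\E_k[\zeta\mid z]$ and $\E_k[\zeta h^T\mid z]=\operatorname{diag}(c_{j1}/\sqrt{G_{jj}})\,G$ have norm $\tO(N^{-1/2})$. For $i\ne j$,
\[
\E_k[\zeta_i\zeta_j\mid z]=\sum_{l\ge0}c_{il}c_{jl}(\E_k[n_in_j])^l=\tO(N^{-3/2}).
\]
Summing over a row gives $\|\E_k[\zeta\zeta^T\mid z]-\mathsf vI\|=\tO(N^{-1/2})$.
\end{proof}

Write \eqref{ode} as $\dot u=V(t,u,\chi)$ and $\dot Y=F(t,u,Y)$, where $Y=(\chi,\kappa)$. Put
\[
Y^N=(\chi^N,\kappa^N),\qquad \Phi_j=N^{-1}\tr|R|^j .
\]
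The potential $\Phi_4$ will keep the eigenvalues of $G$ away from $u$. We suppress the harmless difference $P/N-\rho=O(1/N)$.

\begin{lemma}\label{step}
Suppose that \eqref{good} holds, and that at some $u\in[1/C,C]$,
\[
\Phi_2+\|Rm\|+|\kappa^N|\le C,\qquad \Phi_4\le2N^\epsilon,\qquad D(u,\chi^N)\ge1/C\ \text{ on the support of }y .
\]
Then there is an event $\mathcal E$ for the next sample, of probability at least $1-N^{-10}$, with the following properties. On $\mathcal E$, the matrices $G$ and $G^+$ have the same number of eigenvalues above $u$, and $N\Delta Y^N=\tO(1)$ and $N\Delta\partial_uY^N=\tO(N^{1/4})$. Moreover, with $F$ and $V$ evaluated at $(k/N,u,Y^N(u))$,
\begin{align}
N\E_k[\mathbf 1_{\mathcal E}\,\Delta Y^N]&=F-V\partial_uY^N+\tO(N^{-3/8}),\label{d0}\\
N\E_k[\mathbf 1_{\mathcal E}\,\Delta\partial_uY^N]&=\tfrac{\mathrm d}{\mathrm du}\big(F-V\partial_uY^N\big)+\tO(N^{-1/8}),\label{d1}\\
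N\E_k[\mathbf 1_{\mathcal E}\,\Delta\Phi_4]&=-V\partial_u\Phi_4+O(1+\Phi_4).\label{d4}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: exact identities.} Let $\gamma=crg/\sqrt N$ and $\eta=h/\sqrt N$. Then
\[
G^+=G+\gamma\eta^T+\eta\gamma^T+\frac{\|a^\perp\|^2}N\gamma\gamma^T,\qquad m^+=m+\frac{z\gamma}{\sqrt N}.
\]
Define
\[
Q=(Q_1,Q_2,Q_3)=\Big(\ip\gamma{R\gamma},\ \ip\gamma{R\eta},\ \frac{\|a^\perp\|^2}N+\ip\eta{R\eta}\Big),\qquad
\mathsf D=(1-Q_2)^2-Q_1Q_3 .
\]
The formulas for a rank-two update give $\det(u-G^+)=\mathsf D\det(u-G)$ and
\[
R^+=R+\mathsf D^{-1}R\big[Q_3\gamma\gamma^T+(1-Q_2)(\gamma\eta^T+\eta\gamma^T)+Q_1\eta\eta^T\big]R .
\]
In particular, $R^+\gamma=\mathsf D^{-1}R((1-Q_2)\gamma+Q_1\eta)$ and $\ip\gamma{R^+\gamma}=Q_1/\mathsf D$. Put $w=Rm$, $\mathsf g=cr\ip wg$ and $\mathsf h=z+\ip wh$. We obtain
\begin{gather}
N\Delta\chi^N=u\,\partial_u\log\mathsf D,\qquad N\Delta\Phi_4=-\tfrac16\partial_u^4\log\mathsf D,\label{exact1}\\
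N\Delta\kappa^N=\mathsf D^{-1}\big[Q_3\mathsf g^2+2(1-Q_2)\mathsf g\mathsf h+Q_1\mathsf h^2\big].\label{exact2}
\end{gather}

\emph{Step 2: concentration.} The hypotheses give $\|R\|\le(N\Phi_4)^{1/4}=\tO(N^{1/4})$. Hence $\Phi_j=\tO(1)$ for $j\le4$, while $\Phi_5$ and $\|\partial_uw\|$ are $\tO(N^{1/4})$. We compare $Q$ with
\[
\bar Q=\Big(\frac{\tr[(A^2G+B)R]}N,\ A\chi^N,\ 1+\chi^N\Big)=\big(A^2\chi^N+b,\ A\chi^N,\ 1+\chi^N\big).
\]
Substituting $\bar Q$ for $Q$ in $\mathsf D$ gives exactly $D(u,\chi^N)$. Let a superscript $(j)$ denote the $j$-th derivative in $u$. It replaces $R$ by a multiple of $R^{j+1}$. Since $GR=uR-I$, we have $|\bar Q^{(j)}|\le C(1+\Phi_{j+1})$.

Let $M$ be the positive or the negative part of $R^{j+1}$, and let $x$ be one of $g$, $h$, $g\pm h$. The map $a\mapsto\|M^{1/2}x\|$ has Lipschitz constant $\tO(\|M\|^{1/2})$. So, outside an event of probability $N^{-20}$, the form $\ip x{Mx}/N$ differs from its mean $\mathsf e$ by
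\[
\tO\big(\sqrt{\mathsf e\|M\|/N}+\|M\|/N\big).
\]
The means are given by Lemma \ref{moments}. The error matrices in that lemma contribute $\tO(N^{-1/2})\Phi_{j+1}$. The term $mm^T$ contributes $\tO(N^{-1})\|w\|^2\|R\|^{j-1}$ for $j\ge1$, and $\tO(N^{-1})$ for $j=0$. Both contributions are $\tO(N^{-1/2})$ for $j\le3$, and $\tO(N^{-1/4})$ for $j=4$.

Together with \eqref{output}, this gives an event $\mathcal E$ of the required probability on which $|z|\le N^\epsilon$, $r-\xi=\tO(N^{-1/2})$, and
\begin{equation}\label{conc}
\begin{gathered}
Q^{(j)}-\bar Q^{(j)}=\tO(N^{(j-3)/8})\quad(0\le j\le3),\qquad Q^{(4)}=\tO(N^{1/4}),\\
\ip wg,\ \ip wh=\tO(1),\qquad \ip{\partial_uw}g,\ \ip{\partial_uw}h=\tO(N^{1/4}).
\end{gathered}
\end{equation}
The same calculation of the means, now conditionally on $(z,y)$, shows that for every bounded function $f$,
\begin{equation}\label{mean}
\E_k\big[\mathbf 1_{\mathcal E}f(y)(Q^{(j)}-\bar Q^{(j)})\big]=
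\begin{cases}\tO(N^{-1/2}),&j\le3,\\ \tO(N^{-1/4}),&j=4.\end{cases}
\end{equation}
Here and below we first replace $r$ by $\xi$, and then remove $\mathbf 1_{\mathcal E}$ at negligible cost by the Cauchy--Schwarz inequality. Since $R^4$ is positive, we also have $\E_k[\mathbf 1_{\mathcal E}|Q^{(3)}|]\le C(1+\Phi_4)$.

On $\mathcal E$ we have $\mathsf D\ge1/(2C)$, so the number of eigenvalues above $u$ keeps its parity. This number changes by at most one, because $G$ is the Gram matrix of $(I-x^*x^{*T})X$, which changes by a matrix of rank one. The number is therefore unchanged. The bounds on the increments follow from \eqref{exact1}--\eqref{conc}.

\emph{Step 3: the drifts of $\chi^N$ and $\Phi_4$.} Write $\log\mathsf D=\Lambda(Q)$, where $\Lambda$ has bounded derivatives near $\bar Q$. In $\partial_u\log\mathsf D=\nabla\Lambda(Q)\cdot Q^{(1)}$, replace $Q$ by $\bar Q$ using \eqref{conc}, and then apply \eqref{mean}. Up to $\tO(N^{-3/8})$, the mean of $N\Delta\chi^N$ is
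\[
u\frac{\mathrm d}{\mathrm du}\E\big[\log D(u,\chi^N(u))\big]=\E\Big[\frac{(1+\chi^N)b}D\Big]-V\partial_u\chi^N .
\]
This is the first component of \eqref{d0}. The first component of \eqref{d1} follows from \eqref{conc} with $j\le2$.

For the fourth derivative, we use $|Q^{(1)}|\le C$ and $|Q^{(2)}|^2\le C(1+\Phi_3^2)\le C(1+\Phi_2\Phi_4)$. On $\mathcal E$ the chain rule gives
\[
\partial_u^4\log\mathsf D=\nabla\Lambda(\bar Q)\cdot Q^{(4)}+\tO(N^{-1/8})+O\big(1+\Phi_4+|Q^{(3)}|\big).
\]
Now $\bar Q^{(4)}=24N^{-1}\tr(R^5)\,(A^2u+B,\,Au,\,u)+O(\Phi_4)$, and
\[
\nabla\Lambda(\bar Q)\cdot(A^2u+B,\,Au,\,u)=-\frac{(2A+A^2)u+B(1+\rho+2\chi^N)}D .
\]
The right side has mean $-V$. Since $\partial_u\Phi_4=-4N^{-1}\tr R^5$, formula \eqref{d4} follows from \eqref{exact1} and \eqref{mean}.

\emph{Step 4: the drift of $\kappa^N$.} In \eqref{exact2}, replace $Q$ by $\bar Q$ and $r$ by $\xi$, at a cost of $\tO(N^{-3/8})$. We have $\|w\|^2=-\partial_u\kappa^N$ and $\Gamma:=\ip w{Gw}=u\|w\|^2-\kappa^N$. By Lemma \ref{moments}, up to $\tO(N^{-1/2})$, the conditional means of $\mathsf g^2$, $\mathsf g\mathsf h$ and $\mathsf h^2$ given $(z,y)$ are
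\[
A^2\big(\Gamma+z^2(\kappa^N)^2\big)+B\|w\|^2,\qquad A(\Gamma+z^2\kappa^N),\qquad \Gamma+z^2 .
\]
Moreover, $\mathsf n(\kappa)=\bar Q_3A^2\kappa^2+2(1-\bar Q_2)A\kappa+\bar Q_1$. So the bracket in \eqref{exact2} has conditional mean
\[
z^2\mathsf n(\kappa^N)-\kappa^N\mathsf n(1)+\big(u\,\mathsf n(1)+B(1+\chi^N)\big)\|w\|^2 .
\]
The coefficient of $\|w\|^2$ is the numerator in the definition of $V$. Dividing by $D$ and averaging gives the second component of \eqref{d0}.

For \eqref{d1}, differentiate \eqref{exact2} first and then make the same replacements. If the derivative falls on $Q$, the error is $\tO(N^{-1/4})$. If it falls on $w$, the previous errors are multiplied by $\tO(N^{1/4})$, and become $\tO(N^{-1/8})$.
\end{proof}

\begin{lemma}\label{track}
Let $\omega$ be $t$-regular and let $u=u_t(\omega)$. At step $\lfloor tN\rfloor$,
\[
Y^N(u)\to Y_t,\qquad \partial_uY^N(u)\to Y'_t:=\frac{\partial_\omega Y_t}{\partial_\omega u_t}
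\]
in probability. With probability tending to one, the number of eigenvalues of $G$ above $u$ is $0$ if $\omega>0$, and $N-1$ if $\omega<0$.
\end{lemma}

\begin{proof}
Initially $G$ is a Wishart matrix with $N-1$ degrees of freedom. Its extreme non-zero eigenvalues converge to $q_0(1\pm\sqrt\rho)^2$. Its normalized analytic linear statistics converge to their Marchenko--Pastur values at rate $1/N$ in probability \cite[Chapters 5 and 9]{BaiS}. The Marchenko--Pastur equation reads $u=q_0(1+\chi)(\rho+\chi)/\chi$, so the limit of $\chi^N(u_0)$ is $\omega$. The vector $m\sim\mathcal N(0,q_0I/N)$ is independent of $G$, so $\kappa^N(u_0)$ is within $\tO(N^{-1/2})$ of $q_0(\rho+\omega)/u_0=\kappa_0$. The lemma thus holds at time zero. Moreover, with high probability, $Y^N-Y_0=\tO(N^{-1/2})$ and $\Phi_4\le C$ at that time.

Differentiating \eqref{ode} in $\omega$ shows that $Y'$ solves
\[
\dot Y'=F_1(s,u,Y,Y'):=(\partial_u+Y'\cdot\nabla_Y)F-Y'\,(\partial_u+Y'\cdot\nabla_Y)V .
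\]
At step $k$, evaluate $Y^N$, $\partial_uY^N$ and $\Phi_4$ at the moving point $u_s$, where $s=k/N$. Stop when \eqref{good} fails, when $\Phi_4>N^\epsilon$, or when $(Y^N,\partial_uY^N)$ leaves a small fixed neighborhood of $(Y_s,Y'_s)$. Before the stop, $\Phi_2=-\partial_u((\rho+\chi^N)/u)$ and $\|Rm\|^2=-\partial_u\kappa^N$ are bounded, and $D$ is bounded below. Also $\|R\|$, $\partial_u^2Y^N$ and $\partial_u\Phi_4$ are $\tO(N^{1/4})$, while $\partial_u^3Y^N$ and $\partial_u^2\Phi_4$ are $\tO(N^{1/2})$.

In each step we first move $u$ and then update $X$. The move has size $O(1/N)$, so it crosses no eigenvalue and changes each eigenvalue of $R$ by a factor $1+o(1)$. Lemma \ref{step} then applies to the update. We also stop, before updating, at the first sample outside $\mathcal E$. This has total probability $O(N^{-9})$.

Put $e=V(s,u_s,\chi_s)-V(s,u_s,\chi^N)$, so that $|e|\le C|Y^N-Y_s|$. By Taylor's formula and \eqref{d0}--\eqref{d4}, the drifts of our three quantities, multiplied by $N$, are
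\begin{align*}
Y^N:&\qquad F(s,u_s,Y^N)+e\,\partial_uY^N+\tO(N^{-3/8}),\\
\partial_uY^N:&\qquad F_1(s,u_s,Y^N,\partial_uY^N)+e\,\partial_u^2Y^N+\tO(N^{-1/8}),\\
\Phi_4:&\qquad e\,\partial_u\Phi_4+O(1+\Phi_4).
\end{align*}
By Azuma's inequality, the martingale parts of the first two are $\tO(N^{-1/2})$ and $\tO(N^{-1/4})$ with high probability.

Since $\partial_uY^N$ is bounded, Gr\"onwall's inequality applied to the first line gives $|Y^N-Y_s|=\tO(N^{-3/8})$ up to the stop. Add the failure of this bound to the stopping rule. The terms containing $e$ in the other two lines are then $\tO(N^{-1/8})$. Gr\"onwall's inequality applied to the second line gives $\partial_uY^N-Y'_s=o(1)$. By the third line, the stopped process $(1+C/N)^{-k}(1+\Phi_4)$ is a supermartingale, so $\Phi_4$ exceeds $N^\epsilon$ with probability $o(1)$.

With probability tending to one, the process is therefore never stopped, and the number of eigenvalues above $u_s$ is conserved. The final move from $u_{\lfloor tN\rfloor/N}$ to $u_t$ is harmless for the same reason as the earlier moves.
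\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{bulk}}]
The first assertion follows from Lemma \ref{apriori}. Let $X_\perp=(I-x^*x^{*T})X$, and let $\mu^N$ be the spectral distribution of $X_\perp X_\perp^T$. This matrix has the same non-zero eigenvalues as $G$, so $\chi^N(u)=\int x/(u-x)\,\mu^N(\mathrm dx)$.

By Lemma \ref{track}, for each $\omega\in(0,\omega_t)$ the measure $\mu^N$ is supported in $[0,u_t(\omega)]$ with high probability, and $\chi^N(u_t(\omega))\to\chi_t(\omega)$. The points $u_t(\omega)$ fill an interval. A compactly supported probability measure is determined by this transform on an interval outside its support. Hence $\mu^N$ converges to a measure $\mu_t$ satisfying \eqref{transform}. Since $X-X_\perp$ has rank one, the spectral distribution of $XX^T$ has the same limit.
\end{proof}

\subsection{Proof of Theorem \ref{bbp}}

For part (ii) we need to know that the regular characteristics reach the edge of the spectrum.

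\begin{lemma}\label{edge}
If $\kappa_t^*<\infty$ and (A3) holds, then $e_t:=\lim_{\omega\uparrow\omega_t}u_t(\omega)$ is the right edge of $\mu_t$.
\end{lemma}

\begin{proof}
We have shown that $\mu_t$ is supported in $[0,e_t]$. Suppose that its right edge is smaller than $e_t$. We will deduce that $\omega_t$ is $t$-regular, which contradicts its definition because regularity is open. All bounds below are uniform in $s\le t$ and $\omega\in[\omega_t/2,\omega_t)$.

By \eqref{transform} and Jensen's inequality,
\[
J_s:=-\frac{\partial_\omega\chi_s}{\partial_\omega\log u_s}=\int\frac{u_sx}{(u_s-x)^2}\,\mu_s(\mathrm dx)\ge\chi_s(1+\chi_s).
\]
By our supposition, $\chi_t$ and $J_t$ are bounded. Since $\dot\chi\ge0$, the quantity $\chi_s$ is bounded as well. The mean of $\mu_s$ is $\rho q_s$, so $\rho q_s\le u_s\le u_s(\omega_t/2)$.

In the variables $(\ell,\chi)=(\log u,\chi)$, the first two equations of \eqref{ode} are $\dot\ell=\mathcal H_\chi$ and $\dot\chi=-\mathcal H_\ell$, with $\mathcal H=-\E[\log D]$. Differentiating in $\omega$ gives
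\[
\dot J=\mathcal H_{\ell\ell}-2J\mathcal H_{\ell\chi}+J^2\mathcal H_{\chi\chi}
=\E\big[(D'/D)^2-D''/D\big],
\]
where primes denote derivatives of $x\mapsto D(ue^x,\chi-xJ)$ at $x=0$. The function $(1+\chi-xJ)(\rho+\chi-xJ)e^{-x}$ is convex near zero, so $D''\le0$. Hence
\[
J_s\le J_t\le C,\qquad \int_0^t\E[(D'/D)^2]\,\mathrm ds\le C .
\]

Write $D=(1+\chi)\widehat D$, where $\widehat D=1-(1+A)^2\chi/(1+\chi)-b$. The inequality $J\ge\chi(1+\chi)$ gives $\widehat D'\ge1-\widehat D$, and so $D'/D\ge1/D-1-J$. Therefore $\int_0^t\E[D^{-2}]\,\mathrm ds\le C$.

Let $I_s=\E[1/D]$, which is at least $1/C$. By \eqref{ode} we have $|\dot u|+|\dot\chi|\le CI_s$, so $|\dot I_s|\le CI_s\E[D^{-2}]$. Thus $\log I_s$ has bounded oscillation. Since $\int_0^tI_s\,\mathrm ds\le C$, we obtain $I_s\le C$. Now $D(y)\le D(y_\pm)+C|y-y_\pm|$, so (A3) and monotone convergence show that $D(y_\pm)\ge1/C$. As $D$ is concave in $y$, this bound holds on the whole support.

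Finally, $\kappa_s\ge0$ by Lemma \ref{track}, and $\mathsf n(\kappa)\ge2A\kappa$. Hence $\dot\kappa\ge-C\kappa$, and $\kappa_s\le C\kappa_t^*$.

The solutions thus stay in a compact set on which \eqref{ode} is smooth. So the solution with parameter $\omega_t$ exists on $[0,t]$, with $u>0$ and $D>0$. By continuity it satisfies $\partial_\omega u_s\le0$ and $|\partial_\omega\chi_s|\le C|\partial_\omega u_s|$. The pair $(\partial_\omega u_s,\partial_\omega\chi_s)$ solves a linear ODE with non-zero initial value, so it never vanishes. Hence $\partial_\omega u_s<0$ for all $s\le t$. At $s=0$ this also gives $\omega_t<\sqrt\rho$. Thus $\omega_t$ is $t$-regular.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{bbp}}]
(i) Put $u=u_t(\omega)$. Since $u\|Rm\|^2-\kappa^N=\ip{Rm}{GRm}\ge0$, Lemma \ref{track} gives $\kappa'_t\le-1/u<0$. Nearby parameters are regular. Apply the lemma to two of them, corresponding to points $u_1<u<u_2$. With high probability, $G$ has no eigenvalue in $[u_1,u_2]$, and $\kappa^N(u_1)>1>\kappa^N(u_2)$. So $\kappa^N(\lambda)=1$ for a unique $\lambda\in(u_1,u_2)$, and $\lambda\to u$.

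This $\lambda$ is an eigenvalue of $X^TX=G+mm^T$, with eigenvector $w=(\lambda-G)^{-1}m$. If $\omega>0$, then $G$ has no eigenvalue above $u_1$, and $\lambda$ is the largest eigenvalue by interlacing. If $\omega<0$, then $G$ has $N-1$ eigenvalues above $u_2$, and $X^TX$ has at least as many. In that case $\lambda$ is the smallest of the $N$ eigenvalues of $XX^T$.

In both cases $\lambda$ is simple and $\phi=Xw/\|Xw\|$. Since $\ip{Xw}{x^*}=\kappa^N(\lambda)=1$ and $\|Xw\|^2=\lambda\|w\|^2$,
\[
\ip\phi{x^*}^2=-\frac1{\lambda\,\partial_u\kappa^N(\lambda)}\to-\frac1{u\kappa'_t}.
\]
Here we used $\partial_u\kappa^N(\lambda)/\partial_u\kappa^N(u)\to1$, which holds because the spectrum of $G$ avoids $[u_1,u_2]$. This is the stated limit. The last assertion of (i) follows by continuity, since $\kappa_t(\omega)\to0$ as $\omega\downarrow0$.

(ii) Fix $u>e_t$. With high probability, $u$ exceeds all eigenvalues of $G$ and $\kappa^N(u)\le\kappa_t^*+o(1)<1$. The largest eigenvalue $\lambda$ of $G+mm^T$ is then smaller than $u$. On the other hand, $\lambda\ge e_t-o(1)$ by Theorem \ref{bulk} and Lemma \ref{edge}. Thus $\lambda\to e_t$. The Sherman--Morrison formula gives
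\[
\frac{\ip\phi{x^*}^2}{u-\lambda}\le\ip{x^*}{(u-XX^T)^{-1}x^*}=\frac1{u(1-\kappa^N(u))}.
\]
Let $N\to\infty$, and then let $u\downarrow e_t$.
\end{proof}

\subsection{Proofs of Corollaries \ref{linear} and \ref{pr}}

\begin{proof}[\textbf{Proof of Corollary \ref{linear}}]
For $\sigma=\cos$ we have $\bar\sigma(q)=-\mathsf s(q)=e^{-q/2}$ and $\mathsf v(q)=\frac12(1-e^{-2q})-qe^{-q}$. Use $\tau$ as the time variable, and put $p=q_0/u$. As $q_0\to\infty$, equation \eqref{radius} gives $q/q_0\to1+\tau$. Hence $q_0A\to0$, $B\to c^2y^2/2$ and $D\to1$. The vector field of \eqref{ode} converges, together with its derivatives in $(p,\chi,\kappa)$ and uniformly on compact sets, to
\[
\frac{\mathrm dp}{\mathrm d\tau}=-p^2(1+\rho+2\chi),\qquad
\frac{\mathrm d\chi}{\mathrm d\tau}=p(1+\chi)(\rho+\chi),\qquad
\frac{\mathrm d\kappa}{\mathrm d\tau}=p(\rho+\chi)(1+\beta-\kappa).
\]
The solutions and their $\omega$-derivatives therefore converge to those of this system. Its solution is
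\[
\chi=(1+\tau)\omega,\qquad p=\frac\omega{(1+\chi)(\rho+\chi)},\qquad \kappa=\frac{(1+\theta)\chi}{1+\chi},
\]
and it has $\partial_\omega u<0$ exactly when $\chi^2<\rho$.

The equation $\kappa=1$ has the simple root $\chi=1/\theta$, that is, $\omega=1/(\beta\tau)$. If $\rho\theta^2>1$ and $\beta\tau>-1$, this parameter is admissible and regular. The root and its regularity persist for large $q_0$, so Theorem \ref{bbp}(i) applies. The squared correlation tends to $(\rho-\chi^2)/(\rho+\chi)$ evaluated at $\chi=1/\theta$, which proves (i).

In case (ii), choose $\omega_1$ with $\sqrt\rho<(1+\tau)\omega_1<1/\theta$. For large $q_0$ the parameter $\omega_1$ is not regular, while $\sup_{0<\omega\le\omega_1}\kappa_t(\omega)<1$. Thus $\kappa_t^*<1$, and Theorem \ref{bbp}(ii) applies.

For the last assertion, note that $\beta>-1$. Take $\tau=1$, then $\rho$ large, and then $q_0$ large.
\end{proof}

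\begin{proof}[\textbf{Proof of Corollary \ref{pr}}]
The system is autonomous and $\chi\equiv\omega$. Hence
\begin{equation}\label{caustic}
\partial_\omega\log u_s=-\frac{\rho-\omega^2}{\omega(1+\omega)(\rho+\omega)}+s\,\E\Big[\frac{(2A+A^2)^2}{D^2}\Big].
\end{equation}
Also $\dot\kappa=\mathcal R_\omega(\kappa)$ for a quadratic polynomial that depends smoothly on $\omega$. It satisfies $\mathcal R_0(\kappa)=\vartheta(A)\kappa+\E[z^2A^2]\kappa^2$, and $\mathcal R_\omega(0)>0$ for small $\omega>0$.

(i) For small $\omega>0$, the solution reaches $\kappa=1$ at time
\[
t(\omega)=\int_{\omega/(1+\omega)}^1\frac{\mathrm d\kappa}{\mathcal R_\omega(\kappa)}=f_1(\omega)\log\frac1\omega+f_2(\omega).
\]
By partial fractions, $f_1$ and $f_2$ are smooth at zero, and $f_1(0)=1/\vartheta(A)$. Every large $t$ therefore equals $t(\omega)$ for some small $\omega$. By \eqref{caustic}, $\omega\,\partial_\omega\log u_s\to-1$ as $\omega\to0$, uniformly in $s\le t(\omega)$. So this parameter is regular. At time $t(\omega)$,
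\[
\omega\,\partial_\omega\kappa_t=-\omega\,t'(\omega)\,\mathcal R_\omega(1)\to\frac{\mathcal R_0(1)}{\vartheta(A)}=\frac1{\Omega(A)} .
\]
Theorem \ref{bbp}(i) gives the claim.

(ii) Choose $\kappa_1\in(0,1)$ with $\mathcal R_0(\kappa_1)<0$. For all small $\omega$, the solution stays below $\kappa_1$ at all times. The expectation in \eqref{caustic} is bounded below for regular $\omega>0$, so $\omega_t\le C/t$. Thus $\kappa_t^*\le\kappa_1$ for large $t$, and Theorem \ref{bbp}(ii) applies.

(iii) Put $\widetilde\omega=-1-\omega$ and $\widetilde\kappa=1/\kappa$. Let $\widetilde D$ and $\widetilde{\mathsf n}$ be defined with $(\widetilde A,\widetilde\omega)$ in place of $(A,\chi)$. Direct substitution gives
\[
D=(1+A)^2\widetilde D,\qquad \mathsf n(\kappa)=-(1+A)^2\kappa^2\,\widetilde{\mathsf n}(\widetilde\kappa),\qquad
\widetilde\kappa_0=\frac{\widetilde\omega}{1+\widetilde\omega}.
\]
So $\widetilde\kappa$ solves the last equation of \eqref{ode} for $(\widetilde A,\widetilde\omega)$. As in (i), for small $\widetilde\omega>0$ it reaches $1$ at a time of order $\log(1/\widetilde\omega)$. Up to that time, \eqref{caustic} gives $\widetilde\omega\,\partial_\omega\log u_s\to-1$ as $\widetilde\omega\to0$. At that time, $\partial_\omega\kappa=\partial_{\widetilde\omega}\widetilde\kappa$. The calculation in (i) now applies with $\widetilde A$ in place of $A$. Since $\omega\in(-\sqrt\rho,-1)$, it describes the bottom eigenvector.
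\end{proof}

\end{document}
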